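\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{float}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Spp}{\mathbb S_{++}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\sU}{\mathsf U}
\newcommand{\sM}{\mathsf M}
\newcommand{\sN}{\mathsf N}
\newcommand{\dd}{\,\mathrm d}

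\title{A Nuclear-Norm Gelbrich Bound for Kullback--Leibler Unbalanced Optimal Transport and Its Equality Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the Gaussian closed form for quadratic Kullback--Leibler (KL) unbalanced optimal transport is an equality case of a bound valid for all finite measures. With marginal penalties \(\tau_0,\tau_1\), the transported mass is at most the nuclear norm of the kernel \(e^{-\|x-y\|^2/(\tau_0+\tau_1)}\) acting between the \(L^p\) spaces of the two inputs, where \(p=1+\tau_1/\tau_0\). Every pair of non-degenerate Gaussians attains the bound. The other equality cases depend on whether the penalties are equal. If they are, equality between densities forces an affine optimal map, and a Gaussian attains the bound only against another Gaussian. If they are not, equality survives every sufficiently small smooth perturbation of a Gaussian pair. It also holds between any two Gaussian-smoothed compactly supported measures once the penalties, kept in a fixed ratio, are small enough. The proof rests on an approximate additivity property of accretive matrices on \(\ell^p\) that fails only at \(p=2\). We also obtain a closed form for the nuclear norm of Gaussian integral operators on \(L^p(\R^d)\).
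\end{abstract}

\section{Introduction}

The Gaussian formula for the quadratic Wasserstein distance carries information about all measures. By Gelbrich's inequality \cite{gelbrich}, the same expression in the means and covariances is a lower bound for any two probability measures with finite second moments. The bound is rigid: for non-degenerate covariances it is attained only when the optimal map is affine; see also Cuesta-Albertos, Matr\'an-Bea and Tuero-D\'iaz \cite{cuesta}.

Unbalanced optimal transport (UOT) with KL marginal penalties \cite{chizat,lms} now has Gaussian formulas as well. Janati, Muzellec, Peyr\'e and Cuturi \cite{janati2020} solved the problem with coupling entropy, and Janati \cite[Prop.~14]{janatithesis} obtained the unregularized value for equal penalties. Yang and Zhang \cite{yz} treated two independent penalties. They found the optimal map from a Riccati equation and certified it with quadratic potentials whose slack is a perfect square. An independent Gaussian reduction appears in \cite{nakashima}, and a spectral form of the value in \cite{yzspectral}. We ask whether this formula, too, is the equality case of a general inequality, and what the asymmetry of the penalties does to the equality cases. Matching moments cannot give such an inequality, since a small distant mass changes the moments arbitrarily and the UOT value very little.

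For equal penalties, the appropriate substitute for the covariance matrix is the kernel covariance operator. Bures and related distances between these operators are studied in \cite{zwn,bach,castellanos}. In this symmetric case our inequality could also be derived by combining the cone formulation of Liero, Mielke and Savar\'e \cite{lms} with Gelbrich's inequality in Hilbert space. What we add there is its attainment by Gaussians and the description of its equality cases.

Unequal penalties lead out of Hilbert space, to nuclear operators on \(L^p\). Lieb \cite{lieb} determined operator norms of Gaussian kernels between Lebesgue spaces, and criteria for nuclearity on \(L^p\) are available \cite{delgado}. We are not aware of earlier exact nuclear norms for Gaussian kernels when \(1<p<\infty\) and \(p\ne2\). It is classical that contractions on \(L^p\) are much more constrained for \(p\ne2\) than for \(p=2\). Isometries are weighted compositions \cite{lamperti}, and differential operators of order greater than two do not generate contraction semigroups \cite{langer}. Our central estimate is a quantitative, non-local relative of these facts.

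The paper has three main results. We first bound the transported mass by a nuclear norm and characterize equality through the dual slack; the perfect square of \cite{yz} then gives equality for Gaussians. Next, for equal penalties, we prove that equality is as rigid as in Gelbrich's theorem. Finally, for every other ratio of the penalties, we prove that equality holds on a full neighborhood of each Gaussian pair in a smooth norm. On that neighborhood the optimal map is in general non-linear, yet the UOT value is given exactly by a nuclear norm.

\section{Nuclear-norm result}

Let \(\alpha,\beta\) be finite non-negative Borel measures on \(\R^d\) with masses \(a,b>0\), and let \(\tau_0,\tau_1>0\). We use \(\KL(\rho\mid\eta)=\int(r\log r-r+1)\dd\eta\) if \(\rho=r\eta\), and \(\KL(\rho\mid\eta)=+\infty\) if \(\rho\not\ll\eta\). Writing \(\gamma_0,\gamma_1\) for the marginals of a finite measure \(\gamma\ge0\) on \(\R^d\times\R^d\), consider
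\begin{equation}\label{eq:primal}
 \sU(\alpha,\beta)=\inf_{\gamma}\left\{\int\|x-y\|^2\dd\gamma
 +\tau_0\KL(\gamma_0\mid\alpha)+\tau_1\KL(\gamma_1\mid\beta)\right\}.
\end{equation}
The infimum is attained \cite[Thm.~3.3]{lms}. Put
\[
 \tau=\tau_0+\tau_1,\qquad p=\frac{\tau}{\tau_0},\qquad q=\frac{\tau}{\tau_1},
 \qquad k(x,y)=e^{-\|x-y\|^2/\tau},
\]
so that \(1/p+1/q=1\). Define \(\sM(\alpha,\beta)\) by
\[
 \sU(\alpha,\beta)=\tau_0a+\tau_1b-\tau\,\sM(\alpha,\beta).
\]
Lemma~\ref{lem:foc} shows that \(\sM\) is the mass of every minimizer.

For \(\sigma\)-finite measures \(\mu,\nu\) and a real kernel \(H\), let
\begin{equation}\label{eq:nuclear}
 \|H\|_{\mu,\nu}=\inf\left\{\sum_{j}\|f_j\|_{L^p(\mu)}\|g_j\|_{L^q(\nu)}:
 H(x,y)=\sum_{j}f_j(x)g_j(y)\ \ \mu\otimes\nu\text{-a.e.}\right\}.
\end{equation}
This is the nuclear norm of the integral operator \(L^p(\nu)\to L^p(\mu)\) with kernel \(H\). The kernels of finite norm form a Banach space, and for \(p=2\) the norm is the sum of the singular values. Set
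\[
 \sN(\alpha,\beta)=\|k\|_{\alpha,\beta}.
\]
This number is finite, because \(k\) is a Gaussian average of the rank-two kernels \(\cos(\omega\cdot(x-y))\). We call the pair \((\alpha,\beta)\) \emph{exact} if \(\sM(\alpha,\beta)=\sN(\alpha,\beta)\). A Gaussian measure means a positive multiple of \(\cN(m,\Sigma)\) with \(\Sigma\) in the cone \(\Spp^d\) of positive definite matrices.

\begin{theorem}[Unbalanced Gelbrich bound]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] For all \(\alpha,\beta\), one has \(\sM(\alpha,\beta)\le\sN(\alpha,\beta)\), that is,
\begin{equation}\label{eq:bound}
 \sU(\alpha,\beta)\ge\tau_0a+\tau_1b-\tau\,\sN(\alpha,\beta).
\end{equation}
\item[(ii)] Every pair of Gaussian measures is exact.
\item[(iii)] Let \(\tau_0=\tau_1\), and let \(\alpha,\beta\) be absolutely continuous. The pair is exact if and only if \eqref{eq:primal} has a minimizer of the form
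\begin{equation}\label{eq:graph}
 \gamma=(\mathrm{Id},\nabla u)_\#\bigl(e^{(2u-\|\cdot\|^2)/\tau_0}\alpha\bigr),
\end{equation}
where \(u\) is a quadratic polynomial with positive definite Hessian. If \(\alpha\) is Gaussian, this happens if and only if \(\beta\) is Gaussian.
\item[(iv)] Let \(\tau_0\ne\tau_1\) and \(\Lambda>0\). There are an integer \(n=n(d,p)\) and a number \(\varepsilon=\varepsilon(d,p,\Lambda)>0\) such that
\begin{equation}\label{eq:perturbed}
 \alpha=e^{-V_0}\cN(m_0,\Sigma_0),\qquad \beta=e^{-V_1}\cN(m_1,\Sigma_1)
\end{equation}
is an exact pair whenever \(V_0,V_1\in C^n(\R^d)\) and
\begin{equation}\label{eq:small}
 \tau\|\Sigma_i^{-1}\|\le\Lambda,\qquad
 \tau^{j/2}\|\nabla^jV_i\|_\infty\le\varepsilon
 \qquad(i=0,1,\ \ 1\le j\le n).
\end{equation}
\end{enumerate}
\end{theorem}

The proof uses the following form of the Gaussian solution \cite[Thm.~2.1 and Sec.~3]{yz}. Let \(\alpha,\beta\) be Gaussian with covariances \(\Sigma_0,\Sigma_1\), and put \(r_i=2/\tau_i\) and \(C_i=\Sigma_i^{-1}+r_iI\). The equation
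\begin{equation}\label{eq:riccati}
 LC_1L-(r_1-r_0)L=C_0
\end{equation}
has a unique solution \(L_*\in\Spp^d\), which is a continuous function of \((C_0,C_1)\in\Spp^d\times\Spp^d\). The matrix \(B=L_*^{-1/2}(C_0-r_0L_*)L_*^{-1/2}\) is positive definite. There are points \(x_*,y_*\) and quadratic polynomials \(\phi_*,\psi_*\) such that
\begin{equation}\label{eq:square}
 \|x-y\|^2-\phi_*(x)-\psi_*(y)=\|s-t\|^2,\qquad
 s=L_*^{1/2}(x-x_*),\quad t=L_*^{-1/2}(y-y_*).
\end{equation}
The minimizer is carried by \(\{s=t\}\) and has marginals \(e^{-\phi_*/\tau_0}\alpha\) and \(e^{-\psi_*/\tau_1}\beta\). In the coordinates \(s\) and \(t\), respectively, these are the same multiple of \(\cN(0,B^{-1})\).

\section{Proof of the main theorem}

\paragraph{The slack kernel.}
Fix any minimizer \(\gamma\) of \eqref{eq:primal}, and write \(\gamma_0=\sigma_0\alpha\) and \(\gamma_1=\sigma_1\beta\). We need only the following part of the optimality conditions of \cite{lms}.

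\begin{lemma}\label{lem:foc}
The densities \(\sigma_0\) and \(\sigma_1\) are positive \(\alpha\)-a.e.\ and \(\beta\)-a.e., respectively. Moreover, \(\sigma_0(x)^{1/p}\sigma_1(y)^{1/q}=k(x,y)\) holds \(\gamma\)-a.e., and \(\gamma\) has mass \(\sM\).
\end{lemma}

\begin{proof}
Suppose \(\sigma_0=0\) on a bounded set \(A\) with \(\alpha(A)>0\). Choose a bounded set \(A'\) with \(\beta(A')>0\) on which \(\sigma_1\) is bounded. Adding \(\epsilon\,\alpha|_A\otimes\beta|_{A'}\) to \(\gamma\) changes the objective by at most \(\tau_0\alpha(A)\beta(A')\epsilon\log\epsilon+O(\epsilon)\), which is negative for small \(\epsilon>0\). This is impossible, and the same reasoning applies to \(\sigma_1\).

For bounded measurable \(h\), differentiate the objective along \((1+\epsilon h)\gamma\) at \(\epsilon=0\). This is justified by the integrability of \(\sigma_i|\log\sigma_i|\), and it gives
\[
 \int h\,\bigl(\|x-y\|^2+\tau_0\log\sigma_0(x)+\tau_1\log\sigma_1(y)\bigr)\dd\gamma=0.
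\]
Hence the bracket vanishes \(\gamma\)-a.e. Substitution into \eqref{eq:primal} gives \(\sU=\tau_0a+\tau_1b-\tau\gamma(\R^{2d})\).
\end{proof}

Choose Borel versions of \(\sigma_0,\sigma_1\) with values in \((0,\infty)\). For \(z=(x,y)\) and \(z'=(x',y')\), define the \emph{slack kernel}
\begin{equation}\label{eq:G}
 G(z,z')=\frac{k(x,y')}{\sigma_0(x)^{1/p}\sigma_1(y')^{1/q}}
 =\exp\left(-\frac{\|x-y'\|^2-\phi(x)-\psi(y')}{\tau}\right),
\end{equation}
where \(\phi=-\tau_0\log\sigma_0\) and \(\psi=-\tau_1\log\sigma_1\). Then \(G(z,z)=1\) for \(\gamma\)-a.e.\ \(z\). All sets of full \(\gamma\)-measure below are taken inside \(\{z:G(z,z)=1\}\).

The map \(f\mapsto f\sigma_0^{-1/p}\) is an isometry from \(L^p(\alpha)\) onto the functions in \(L^p(\gamma)\) that depend only on \(x\). The analogous statement holds for \(L^q(\beta)\) and \(y\). Conditional expectation onto either subspace is a contraction, so
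\begin{equation}\label{eq:NG}
 \sN(\alpha,\beta)=\|G\|_{\gamma,\gamma}.
\end{equation}

\paragraph{A cone of kernels.}
Let \(J(r)=|r|^{p-1}\operatorname{sgn}r\). For a set \(Z\), let \(\cK_p(Z)\) be the closed convex cone, in the product topology of \(\R^{Z\times Z}\), generated by the kernels
\[
 f(z)\,J(f(z')),\qquad f:Z\to\R.
\]
For \(p=2\) this is the cone of symmetric positive semidefinite kernels. The cones are preserved by pull-back under maps between the underlying sets. They are closed under pointwise products because \(J\) is multiplicative. Young's inequality, applied to the generators, gives
\begin{equation}\label{eq:young}
 |H(z,z')|\le\tfrac1pH(z,z)+\tfrac1qH(z',z'),\qquad H\in\cK_p(Z).
\end{equation}

Call a finite sum \(\cL[H]=\sum_{i,j}a_{ij}H(z_i,z_j)\), with real coefficients, \emph{accretive} if it is non-negative on \(\cK_p(Z)\). By the Hahn--Banach theorem, \(H\in\cK_p(Z)\) if and only if \(\cL[H]\ge0\) for every accretive \(\cL\). In particular, the cone is closed under integration against positive measures. We shall repeatedly use that, if \(\cL\) is accretive and \(K\in\cK_p(Z)\), then \(H\mapsto\cL[KH]\) is accretive.

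The rotation average of Marcinkiewicz and Zygmund \cite{mz}, see also Herz \cite{herz}, reads
\[
 \int_0^{2\pi}\cos(r+\theta)\,J(\cos(r'+\theta))\dd\theta
 =\cos(r-r')\int_0^{2\pi}|\cos\theta|^p\dd\theta.
\]
With the notation \(\delta=x-x'\), it shows that \(\cK_p(\R^d)\) contains \(\cos(\omega\cdot\delta)\) for every \(\omega\in\R^d\). It therefore contains
\begin{equation}\label{eq:Gamma}
 \Gamma_c(x,x')=e^{-c\|\delta\|^2/2}=\int\cos(\omega\cdot\delta)\,\cN(0,cI)(\mathrm d\omega),\qquad c>0.
\end{equation}

\paragraph{The inequality and the equality criterion.}
The next statement contains part (i). Its first step integrates a nuclear kernel against a possibly singular plan, as in Vershik, Zatitskiy and Petrov \cite{vzp}.

\begin{proposition}\label{prop:criterion}
One has \(\sM\le\sN\). Equality holds if and only if \(G\in\cK_p(Z)\) for some Borel set \(Z\) of full \(\gamma\)-measure.
\end{proposition}

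\begin{proof}
Take a representation \(k=\sum f_j\otimes g_j\) with finite cost \(S=\sum\|f_j\|_p\|g_j\|_q\). Rescale its non-zero terms so that \(\|f_j\|_p^p=\|g_j\|_q^q\). Then \(\mathbf f=(f_j)\) and \(\mathbf g=(g_j)\) take values a.e.\ in \(\ell^p\) and \(\ell^q\), and
\[
 \int\|\mathbf f\|_{\ell^p}^p\dd\alpha=\int\|\mathbf g\|_{\ell^q}^q\dd\beta=S.
\]
The continuous function \(((x,\mathbf a),(y,\mathbf b))\mapsto k(x,y)-\langle\mathbf a,\mathbf b\rangle\) vanishes a.e.\ for the product of \((\mathrm{Id},\mathbf f)_\#\alpha\) and \((\mathrm{Id},\mathbf g)_\#\beta\). It therefore vanishes on the product of their supports. Put \(X(z)=\sigma_0(x)^{-1/p}\mathbf f(x)\) and \(Y(z)=\sigma_1(y)^{-1/q}\mathbf g(y)\). We obtain \(G(z,z')=\langle X(z),Y(z')\rangle\) for \emph{all} \(z,z'\) in a set of full \(\gamma\)-measure. In particular \(\langle X,Y\rangle=1\) a.e., and Young's inequality gives
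\begin{equation}\label{eq:deficit}
 S-\sM=\int\Bigl(\tfrac1p\|X\|_{\ell^p}^p+\tfrac1q\|Y\|_{\ell^q}^q-\langle X,Y\rangle\Bigr)\dd\gamma\ge0.
\end{equation}

Suppose \(\sM=\sN\). Choose representations with costs tending to \(\sM\), and denote the associated maps by \(X_l,Y_l\). Along a subsequence, the non-negative integrand in \eqref{eq:deficit} tends to zero on a set \(Z\) of full measure on which all the representations of \(G\) hold. For \(z\in Z\), the norms of \(X_l(z)\) and \(Y_l(z)\) then tend to one. With \(J\) applied coordinatewise,
\[
 \|JX_l(z)\|_{\ell^q}\to1,\qquad \langle X_l(z),Y_l(z)+JX_l(z)\rangle\to2.
\]
Uniform convexity of \(\ell^q\) yields \(Y_l(z)-JX_l(z)\to0\). Thus \(G(z,z')=\lim_l\langle X_l(z),JX_l(z')\rangle\) on \(Z\times Z\), and \(G\in\cK_p(Z)\).

Conversely, let \(G\in\cK_p(Z)\). Then \(|G|\le1\) on \(Z\times Z\) by \eqref{eq:young}. Take a finite Borel partition \((A_i)\) of \(Z\), and discard its null cells. Draw independent points \(z_{i1},\dots,z_{iN}\) from the normalized restriction of \(\gamma\) to each \(A_i\). For a kernel \(H\), let \(H^N\) equal \(N^{-2}\sum_{l,l'}H(z_{il},z_{jl'})\) on \(A_i\times A_j\). If \(H\) is a generator, Jensen's inequality gives
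\[
 \|H^N\|_{\gamma,\gamma}\le\sum_i\frac{\gamma(A_i)}N\sum_lH(z_{il},z_{il}).
\]
The left side is continuous and sublinear in \(H\), and the right side is continuous and linear. The inequality therefore holds on \(\cK_p(Z)\), and \(\|G^N\|_{\gamma,\gamma}\le\sM\). Take expectations and let \(N\to\infty\). This gives \(\|\bar G\|_{\gamma,\gamma}\le\sM\), where \(\bar G\) is the average of \(G\) on each \(A_i\times A_j\).

Now use increasing partitions that generate the Borel sets. Martingale convergence in \(L^p\) and \(L^q\), applied termwise to a representation of \(G\) with finite cost, shows that \(\|\bar G-G\|_{\gamma,\gamma}\to0\). By \eqref{eq:NG}, \(\sN\le\sM\).
\end{proof}

For Gaussian inputs, \eqref{eq:square} and \eqref{eq:G} give \(G(z,z')=\Gamma_{2/\tau}(s,s')\) on the graph \(\{s=t\}\). Part (ii) follows from \eqref{eq:Gamma}.

\paragraph{Equal penalties.}
Put \(u=(\|\cdot\|^2-\phi)/2\), so that \(\sigma_0=e^{(2u-\|\cdot\|^2)/\tau_0}\). Dividing \eqref{eq:G} by \(G(z',z')=1\) gives, for any penalties,
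\begin{equation}\label{eq:G-u}
 G(z,z')=\exp\Bigl(-\frac2\tau\bigl[u(x)-u(x')-y'\cdot(x-x')\bigr]\Bigr).
\end{equation}
If \eqref{eq:graph} holds with a convex quadratic \(u\), then \(G\) is a pull-back of \(\Gamma_1\), and the pair is exact.

Now let \(p=2\), and let \(\alpha,\beta\) be an absolutely continuous exact pair. Then \(G\) is symmetric on a set \(Z\) of full measure, which means
\begin{equation}\label{eq:trapezoid}
 u(x)-u(x')=\tfrac12(y+y')\cdot(x-x'),\qquad z,z'\in Z.
\end{equation}
Choose \(z_0,\dots,z_d\in Z\) with \(x_0,\dots,x_d\) affinely independent. Summing \eqref{eq:trapezoid} around the triangle \(z_0,z,z'\) gives
\[
 (x-x_0)\cdot(y'-y_0)=(x'-x_0)\cdot(y-y_0).
\]
Hence the matrix \(L\) defined by \(L(x_j-x_0)=y_j-y_0\) is symmetric. Taking \(z'=z_1,\dots,z_d\) shows that \(y=y_0+L(x-x_0)\) throughout \(Z\). By \eqref{eq:trapezoid}, \(u\) agrees on the first projection of \(Z\) with a quadratic polynomial whose gradient is this affine map.

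The bound \(G\le1\) gives \((x-x')^TL(x-x')\ge0\) for \(x,x'\) in a set of positive Lebesgue measure. By Steinhaus's theorem these differences fill a neighborhood of zero, so \(L\succeq0\). Since \(\gamma_1\) is absolutely continuous, \(L\) is invertible. This proves \eqref{eq:graph}.

Finally, \(\log\sigma_0\) is a.e.\ a polynomial of degree at most two, and so is \(\log\sigma_1\) by Lemma~\ref{lem:foc}. If \(\alpha\) is Gaussian, the finite measures \(\gamma_0=\sigma_0\alpha\), \(\gamma_1=(\nabla u)_\#\gamma_0\) and \(\beta=\sigma_1^{-1}\gamma_1\) are therefore Gaussian. Together with (ii), this proves (iii).

\paragraph{Symbols of accretive functionals.}
Let \(p\ne2\). We extend accretive functionals on \(\R^d\) linearly to complex kernels and define the \emph{symbol}
\[
 \Theta(\xi)=\cL[e^{i\xi\cdot\delta}],\qquad \xi\in\R^d.
\]
It is continuous, and it satisfies \(\Theta(-\xi)=\overline{\Theta(\xi)}\) and \(\re\Theta\ge0\). The next lemma is the source of the difference between (iii) and (iv). It fails for \(p=2\), where every antisymmetric coefficient matrix \((a_{ij})\) is accretive and has \(\re\Theta=0\).

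\begin{lemma}\label{lem:additive}
For \(p\ne2\) there is a constant \(c_p\) such that the symbol of every accretive functional satisfies
\[
 |\Theta(\xi+\eta)-\Theta(\xi)-\Theta(\eta)|
 \le c_p\re\bigl(\Theta(0)+\Theta(\xi)+\Theta(\eta)\bigr),\qquad\xi,\eta\in\R^d.
\]
\end{lemma}

\begin{proof}
Give the torus \(\mathbb T^2=(\R/2\pi\mathbb Z)^2\) its uniform probability measure. For \(\zeta\in\mathbb C\) and small \(\epsilon>0\), consider the positive function
\[
 f(\theta)=1+2\epsilon(\cos\theta_1+\cos\theta_2)+2\epsilon^2\re\bigl(\zeta e^{i(\theta_1+\theta_2)}\bigr).
\]
Its correlation with \(f^{p-1}\) contains only the frequencies of \(f\):
\[
 K(\theta)=\int_{\mathbb T^2}f(\theta+\theta')f(\theta')^{p-1}\dd\theta'
 =b_0+2\re\bigl(b_1e^{i\theta_1}+b_2e^{i\theta_2}+b_3e^{i(\theta_1+\theta_2)}\bigr).
\]
Since \(\nabla K(0)=p^{-1}\int\nabla(f^p)=0\), the numbers \(b_1+b_3\) and \(b_2+b_3\) are real. The Fourier coefficient of \(f^{p-1}\) at \((1,1)\) is \((p-1)\epsilon^2(\zeta+p-2)+O(\epsilon^3)\), so
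\[
 b_3=(p-1)\epsilon^4\,\zeta\,(\bar\zeta+p-2)+O(\epsilon^5).
\]
Because \(p\ne2\), we can bring \(\arg b_3\) arbitrarily close to any given angle by choosing first a small \(\zeta\ne0\) and then a small \(\epsilon\). Fix four choices for which \(b_3\neq0\) and \(\arg b_3\) is within \(\pi/12\) of \(0,\pi/2,\pi,3\pi/2\), respectively.

For each choice, \(K(\xi\cdot\delta,\eta\cdot\delta)\) is an average of generators of \(\cK_p(\R^d)\). Put \(\Xi=\Theta(\xi+\eta)-\Theta(\xi)-\Theta(\eta)\). Applying \(\cL\) gives
\[
 0\le b_0\Theta(0)+2(b_1+b_3)\re\Theta(\xi)+2(b_2+b_3)\re\Theta(\eta)+2\re(b_3\Xi).
\]
One of the four choices has \(2\re(b_3\Xi)\le-|b_3||\Xi|\), and the lemma follows.
\end{proof}

In the next two lemmas, \(C\) depends only on \(d\), \(p\) and \(c\). In particular, it does not depend on \(\cL\).

\begin{lemma}\label{lem:growth}
For \(p\ne2\) there is an integer \(\kappa=\kappa(p)\ge1\) with the following property. For every accretive \(\cL\) and every \(c>0\), there is \(v\in\R^d\) such that
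\begin{equation}\label{eq:growth}
 \bigl|\cL[\Gamma_ce^{i\xi\cdot\delta}]-iv\cdot\xi\bigr|\le C(1+\|\xi\|)^\kappa\cL[\Gamma_{2c}],\qquad\xi\in\R^d.
\end{equation}
\end{lemma}

\begin{proof}
Let \(\Theta\) be the symbol of the accretive functional \(H\mapsto\cL[\Gamma_cH]\), and put \(\mu=\cL[\Gamma_{2c}]\ge0\). For \(\xi\in[-2,2]^d\), the density of \(\cN(\xi,cI)\) is at most \(C\) times that of \(\cN(0,2cI)\). For these \(\xi\),
\begin{equation}\label{eq:realpart}
 0\le\re\Theta(\xi)=\int\cL[\cos(\omega\cdot\delta)]\,\cN(\xi,cI)(\mathrm d\omega)\le C\mu.
\end{equation}
Let \(e_1,\dots,e_d\) be the standard basis. Define \(v\) by \(v\cdot e_j=\im\Theta(e_j)\), and set \(\widetilde\Theta(\xi)=\Theta(\xi)-iv\cdot\xi\). Then \(\widetilde\Theta\) also satisfies the inequality of Lemma~\ref{lem:additive}, and \(|\widetilde\Theta(\pm e_j)|\le C\mu\).

We use a doubling argument in the manner of Hyers \cite{hyers}. Let \(S_l<\infty\) be the maximum of \(|\widetilde\Theta|\) on \([-2^l,2^l]^d\). For \(\xi\in[-1,1]^d\), write \(2\xi=\xi'+\sum_j\epsilon_je_j\) with \(\xi'\in[-1,1]^d\) and \(\epsilon_j\in\{-1,0,1\}\). All partial sums lie in \([-2,2]^d\). At most \(d+1\) applications of Lemma~\ref{lem:additive} and \eqref{eq:realpart} give
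\[
 2|\widetilde\Theta(\xi)|\le|\widetilde\Theta(\xi')|+C\mu.
\]
Thus \(S_0\le C\mu\). Taking \(\eta=\xi\) in Lemma~\ref{lem:additive} gives \(S_{l+1}\le(2+3c_p)S_l\). Any integer \(\kappa\ge\log_2(2+3c_p)\) therefore works.
\end{proof}

We now pass to kernels that are not translation invariant. Fix \(m=3\kappa+2d+1\).

\begin{lemma}\label{lem:domination}
Let \(p\ne2\). Suppose \(h\in C^m(\R^{2d})\cap W^{m,1}(\R^{2d})\), written as \(h(\delta,x')\), satisfies \(h(0,x')=0\) and \(\nabla_\delta h(0,x')=0\) for all \(x'\). Then, for every accretive \(\cL\) and every \(c>0\),
\[
 \bigl|\cL[\Gamma_c\,h(\delta,x')]\bigr|\le C\|h\|_{W^{m,1}}\,\cL[\Gamma_{4c}].
\]
\end{lemma}

\begin{proof}
For \(\Phi(\delta)=\int\widehat\Phi(\xi)e^{i\xi\cdot\delta}\dd\xi\), put \(\|\Phi\|_{(\kappa)}=\int(1+\|\xi\|)^\kappa|\widehat\Phi(\xi)|\dd\xi\). If this is finite and \(\nabla\Phi(0)=0\), then \(\int\xi\,\widehat\Phi(\xi)\dd\xi=0\). Integrating \eqref{eq:growth} against \(\widehat\Phi\) gives
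\begin{equation}\label{eq:invariant}
 |\cL[\Gamma_c\Phi(\delta)]|\le C\|\Phi\|_{(\kappa)}\cL[\Gamma_{2c}].
\end{equation}

To insert a frequency in \(x'\), take \(f(\theta)=1+2\epsilon\cos\theta\) on the circle \(\mathbb T\) with its uniform probability measure. Uniformly in \(r\),
\[
 \chi(r):=\int_{\mathbb T}f(r+\theta)f(\theta)^{p-1}e^{-i\theta}\dd\theta
 =\epsilon(e^{ir}+p-1)+O(\epsilon^2).
\]
Since \(|e^{ir}+p-1|\ge|p-2|\), we may fix \(\epsilon\in(0,1/2)\), depending only on \(p\), for which \(\chi\) has no zeros. For \(\eta\in\R^d\), the generators
\(K_\theta(x,x')=f(\eta\cdot x+\theta)f(\eta\cdot x'+\theta)^{p-1}\) satisfy
\[
 \int_{\mathbb T}K_\theta\,e^{-i\theta}\dd\theta=e^{i\eta\cdot x'}\chi(\eta\cdot\delta),\qquad
 \int_{\mathbb T}K_\theta\dd\theta=b'+b''\cos(\eta\cdot\delta),
\]
with real constants \(b',b''\) depending only on \(p\).

Suppose \(\Phi(0)=0\) and \(\nabla\Phi(0)=0\), and put \(\Psi(\delta)=\Phi(\delta)/\chi(\eta\cdot\delta)\). Then \(\nabla\Psi(0)=0\). The Fourier coefficients of \(1/\chi\) decay rapidly, so \(\|\Psi\|_{(\kappa)}\le C(1+\|\eta\|)^\kappa\|\Phi\|_{(\kappa)}\). Apply \eqref{eq:invariant} to each accretive functional \(H\mapsto\cL[K_\theta H]\):
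\begin{align}
 \bigl|\cL[\Gamma_ce^{i\eta\cdot x'}\Phi(\delta)]\bigr|
 &\le\int_{\mathbb T}\bigl|\cL[K_\theta\Gamma_c\Psi(\delta)]\bigr|\dd\theta\notag\\
 &\le C\|\Psi\|_{(\kappa)}\,\cL\bigl[\Gamma_{2c}(b'+b''\cos(\eta\cdot\delta))\bigr]\notag\\
 &\le C(1+\|\eta\|)^{2\kappa}\|\Phi\|_{(\kappa)}\,\cL[\Gamma_{4c}].\label{eq:modulated}
\end{align}
The last step uses the real part of \eqref{eq:growth}, with \(2c\) in place of \(c\).

Finally, \(|\widehat h(\xi,\eta)|\le C\|h\|_{W^{m,1}}(1+\|\xi\|+\|\eta\|)^{-m}\). Write
\[
 h(\delta,x')=\int e^{i\eta\cdot x'}\Phi_\eta(\delta)\dd\eta,\qquad\widehat{\Phi_\eta}=\widehat h(\cdot,\eta).
\]
The hypotheses on \(h\) and uniqueness of Fourier transforms give \(\Phi_\eta(0)=0\) and \(\nabla\Phi_\eta(0)=0\). Integrate \eqref{eq:modulated} over \(\eta\). The integral converges because \(m>3\kappa+2d\).
\end{proof}

\paragraph{Perturbation of the Gaussian kernel.}
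For a differentiable function \(U\), denote its Bregman divergence by
\[
 D_U(x,x')=U(x)-U(x')-\nabla U(x')\cdot(x-x').
\]

\begin{proposition}\label{prop:interior}
Let \(p\ne2\). There is \(\varepsilon_0=\varepsilon_0(d,p)>0\) such that \(e^{-D_U}\in\cK_p(\R^d)\) whenever \(U=\frac12\|\cdot\|^2+w\), with \(w\in C^{m+2}(\R^d)\) and \(\|\nabla^jw\|_\infty\le\varepsilon_0\) for \(2\le j\le m+2\).
\end{proposition}

\begin{proof}
We localize with Gaussian windows that belong to the cone. Put \(\lambda=pq/10\) and \(\bar x=x/p+x'/q=x'+\delta/p\). For \(y\in\R^d\), the generator associated with \(x\mapsto e^{-\lambda\|x-y\|^2/p}\) is
\[
 W_y(x,x')=\exp\Bigl(-\frac\lambda p\|x-y\|^2-\frac\lambda q\|x'-y\|^2\Bigr)
 =\Gamma_{1/5}\,e^{-\lambda\|\bar x-y\|^2}.
\]
Define
\[
 h_y(\delta,x')=e^{-\lambda\|\bar x-y\|^2}\,\Gamma_{3/5}\,\bigl(e^{-D_w(x'+\delta,x')}-1\bigr).
\]
Since \(e^{-D_U}=\Gamma_1e^{-D_w}\), Gaussian integration gives
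\begin{equation}\label{eq:windows}
 e^{-D_U}-\Gamma_1=\Bigl(\frac{2\lambda}\pi\Bigr)^{d/2}\int W_y\Gamma_{1/5}h_y\dd y,\qquad
 \int W_y\Gamma_{4/5}\dd y=\Bigl(\frac\pi\lambda\Bigr)^{d/2}\Gamma_1.
\end{equation}

Taylor's formula reads
\[
 D_w(x'+\delta,x')=\int_0^1(1-r)\,\delta^T\nabla^2w(x'+r\delta)\,\delta\dd r.
\]
Thus \(h_y\) and \(\nabla_\delta h_y\) vanish at \(\delta=0\). Also \(|D_w|\le\varepsilon_0\|\delta\|^2/2\), and the derivatives of \(D_w\) up to order \(m\) are bounded by \(C\varepsilon_0(1+\|\delta\|)^2\). If \(\varepsilon_0\le1/5\), then \(h_y\) and its derivatives up to order \(m\) are bounded by
\[
 C\varepsilon_0\,(1+\|\delta\|+\|\bar x-y\|)^{2m+2}\,e^{-\lambda\|\bar x-y\|^2-\|\delta\|^2/5}.
\]
Hence \(\|h_y\|_{W^{m,1}}\le C\varepsilon_0\), uniformly in \(y\).

Let \(\cL\) be accretive. Apply Lemma~\ref{lem:domination}, with \(c=1/5\), to each functional \(H\mapsto\cL[W_yH]\). By \eqref{eq:windows},
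\[
 \bigl|\cL[e^{-D_U}]-\cL[\Gamma_1]\bigr|
 \le C\varepsilon_0\int\cL[W_y\Gamma_{4/5}]\dd y=C'\varepsilon_0\,\cL[\Gamma_1],
\]
where \(C'\) depends only on \(d\) and \(p\). If \(C'\varepsilon_0\le1\), then \(\cL[e^{-D_U}]\ge0\) for every accretive \(\cL\), as required.
\end{proof}

\paragraph{Perturbed dual certificate.}
It remains to show that the slack kernel of \eqref{eq:perturbed} has the form in Proposition~\ref{prop:interior}. Dilating both measures by a factor \(r\) and multiplying both penalties by \(r^2\) leaves \(\sM\), \(\sN\), \(p\) and \eqref{eq:small} unchanged. We may therefore assume \(\tau=2\), so that \(r_0=p\) and \(r_1=q\).

Use the objects \(\phi_*,\psi_*,B,s,t\) of \eqref{eq:square} for the pair \(\cN(m_0,\Sigma_0)\), \(\cN(m_1,\Sigma_1)\). Write \(v_0(s)=V_0(x)\) and \(v_1(t)=V_1(y)\). In these coordinates the Monge--Amp\`ere equation of the problem, compare \cite{ggv}, becomes
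\begin{equation}\label{eq:MA}
 (p+q)w+Bs\cdot\nabla w-\Delta w=\mathcal F(w),
\end{equation}
where
\[
 \mathcal F(w)=v_0(s)-v_1(s+\nabla w)-\tfrac12\nabla w^T(B+qI)\nabla w
 +\bigl[\log\det(I+\nabla^2w)-\Delta w\bigr].
\]
The following verification is valid for every \(p\in(1,\infty)\).

\begin{lemma}\label{lem:certificate}
Let \(V_0,V_1\) be Lipschitz. Suppose \(w\in C^2(\R^d)\) solves \eqref{eq:MA}, has bounded gradient, and satisfies \(I+\nabla^2w\succeq I/2\). Put \(U=\frac12\|\cdot\|^2+w\). Then the pair \eqref{eq:perturbed} has a minimizer carried by \(\{t=\nabla U(s)\}\), on which \(G(z,z')=e^{-D_U(s,s')}\).
\end{lemma}

\begin{proof}
Let \(U^*\) be the Legendre transform of \(U\), and set
\[
 \phi(x)=\phi_*(x)-2w(s),\qquad\psi(y)=\psi_*(y)+\|t\|^2-2U^*(t).
\]
By \eqref{eq:square},
\begin{equation}\label{eq:fenchel}
 \|x-y\|^2-\phi(x)-\psi(y)=2\bigl(U(s)+U^*(t)-s\cdot t\bigr)\ge0,
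\end{equation}
with equality exactly when \(t=\nabla U(s)\). In the coordinates \(s,t\), and up to a common additive constant, the log-densities of \(e^{-\phi/\tau_0}\alpha\) and \(e^{-\psi/\tau_1}\beta\) are
\[
 pw(s)-v_0(s)-\tfrac12s^TBs,\qquad
 q\bigl(U^*(t)-\tfrac12\|t\|^2\bigr)-v_1(t)-\tfrac12t^TBt.
\]
At \(t=s+\nabla w(s)\) one has \(U^*(t)-\frac12\|t\|^2=-w(s)-\frac12\|\nabla w(s)\|^2\). Thus \eqref{eq:MA} says that the diffeomorphism \(\nabla U\) pushes the first measure to the second. Let \(\gamma\) be the resulting graph plan. It has finite mass and finite second moments, since \(B\succ0\) and \(w,v_0\) are Lipschitz.

The inputs have Gaussian tails, so every plan with finite objective has finite second moments and integrates \(\phi\) and \(\psi\). Combine \eqref{eq:fenchel} with the inequality \(\tau_i(r\log r-r+1)+\varphi r\ge\tau_i(1-e^{-\varphi/\tau_i})\), which is an equality at \(r=e^{-\varphi/\tau_i}\). The objective of every plan is then at least
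\[
 \tau_0\int(1-e^{-\phi/\tau_0})\dd\alpha+\tau_1\int(1-e^{-\psi/\tau_1})\dd\beta,
\]
and \(\gamma\) attains this value. The formula for \(G\) follows from \eqref{eq:G} and \eqref{eq:fenchel}.
\end{proof}

\begin{lemma}\label{lem:existence}
Assume \eqref{eq:small} with \(n=m+2\). If \(\varepsilon\) is small enough in terms of \(d,p,\Lambda\), then \eqref{eq:MA} has a solution \(w\in C^{m+2}(\R^d)\) with \(\|\nabla^jw\|_\infty\le C\varepsilon\) for \(1\le j\le m+2\), where \(C=C(d,p,\Lambda)\).
\end{lemma}

\begin{proof}
The matrices \(C_0=\Sigma_0^{-1}+pI\) and \(C_1=\Sigma_1^{-1}+qI\) stay in a compact subset of \(\Spp^d\). Hence \(L_*\), \(L_*^{-1}\) and \(B\) are bounded, and \(\|\nabla^jv_i\|_\infty\le C\varepsilon\) for \(1\le j\le m+2\). Let \([\cdot]_{1/2}\) be the H\"older seminorm of exponent \(1/2\), and put
\[
 |f|_l=\sum_{j=1}^l\|\nabla^jf\|_\infty+[\nabla^lf]_{1/2}.
\]
Modulo constants, the functions with \(|f|_l<\infty\) form a Banach space.

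The linear step is the Schauder estimate of Da Prato and Lunardi \cite{dpl}. We recall the argument to show that it is uniform in \(B\). The semigroup generated by \(\Delta-Bs\cdot\nabla\) is \(\mathcal P_rf(s)=\E f(e^{-rB}s+N_r)\). Here \(N_r\) is a centered Gaussian vector with covariance \(2\int_0^re^{-2r'B}\dd r'\), which lies between \(C^{-1}\min(r,1)I\) and \(2rI\). Since \(\|e^{-rB}\|\le1\), we have \(|\mathcal P_rf|_m\le|f|_m\). Placing further derivatives on the Gaussian density, whose derivatives have integral zero, gives
\[
 \|\nabla^{m+j}\mathcal P_rf\|_\infty\le Cr^{1/4}\min(r,1)^{-j/2}|f|_m,\qquad j=1,2,3.
\]
The function \(\mathcal Rf=\int_0^\infty e^{-(p+q)r}\mathcal P_rf\dd r\) solves the linear equation \eqref{eq:MA} with right side \(f\). The cases \(j=1,2\) bound its derivatives up to order \(m+2\). For \(\|s-s'\|\le1\), split the integral at \(r=\|s-s'\|^2\), and use \(j=2\) below this value and \(j=3\) above it. This bounds the H\"older seminorm, and we obtain
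\begin{equation}\label{eq:schauder}
 |\mathcal Rf|_{m+2}\le C|f|_m.
\end{equation}

For the non-linear step, \(|\mathcal F(0)|_m=|v_0-v_1|_m\le C\varepsilon\). If \(|w|_{m+2},|\tilde w|_{m+2}\le\varrho\) and \(\varrho\) is small, then
\begin{equation}\label{eq:lipschitz}
 |\mathcal F(w)-\mathcal F(\tilde w)|_m\le C(\varepsilon+\varrho)|w-\tilde w|_{m+2}.
\end{equation}
Indeed, \(\nabla w\) and \(\nabla^2w\) have norm at most \(C\varrho\) in the Banach algebra \(C_b^{m,1/2}\). The last two terms of \(\mathcal F\) are convergent power series in these quantities, with no constant or linear part. For the remaining term, put \(w_r=rw+(1-r)\tilde w\) and write
\[
 v_1(s+\nabla w)-v_1(s+\nabla\tilde w)
 =\Bigl(\int_0^1\nabla v_1(s+\nabla w_r)\dd r\Bigr)\cdot\nabla(w-\tilde w).
\]
By the chain rule, the first factor has \(C_b^{m+1}\) norm at most \(C\varepsilon\). This proves \eqref{eq:lipschitz}.

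Take \(\varrho\) to be a large fixed multiple of \(\varepsilon\). For small \(\varepsilon\), \eqref{eq:schauder} and \eqref{eq:lipschitz} make \(\mathcal R\mathcal F\) a contraction of the ball \(\{|w|_{m+2}\le\varrho\}\) into itself, modulo constants. Since \(\mathcal F(w)\) is unchanged when a constant is added to \(w\), the representative \(\mathcal R\mathcal F(w)\) of the fixed point solves \eqref{eq:MA}.
\end{proof}

Decrease \(\varepsilon\) so that \(C\varepsilon\le\min(\varepsilon_0,1/2)\). Lemmas~\ref{lem:certificate} and~\ref{lem:existence} give a minimizer with slack kernel \(e^{-D_U}\). This kernel lies in \(\cK_p(\R^d)\) by Proposition~\ref{prop:interior}, so the pair is exact by Proposition~\ref{prop:criterion}. This establishes (iv) and completes the proof of Theorem~\ref{thm:main}.

\section{Consequences and verification}

\begin{remark}
Let \(\tau_0=\tau_1\). On the reproducing kernel Hilbert space of \(k\), define \(\mathcal C_\alpha=\int k(x,\cdot)\otimes k(x,\cdot)\dd\alpha(x)\), which has trace \(a\). The polar decompositions of the restriction maps to \(L^2(\alpha)\) and \(L^2(\beta)\) give
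\[
 \sN(\alpha,\beta)=\tr\bigl(\mathcal C_\alpha^{1/2}\mathcal C_\beta\mathcal C_\alpha^{1/2}\bigr)^{1/2}.
\]
The right side of \eqref{eq:bound} is thus \(\tau_0\) times the squared Bures distance between \(\mathcal C_\alpha\) and \(\mathcal C_\beta\). By part (ii), the map \(\alpha\mapsto\mathcal C_\alpha\) embeds the Gaussian measures, with the Gaussian Hellinger--Kantorovich distance \((\sU/\tau_0)^{1/2}\), isometrically into the positive trace-class operators with the Bures distance.
\end{remark}

At large equal penalties, \eqref{eq:bound} reduces to the classical bound.

\begin{corollary}
Let \(\alpha,\beta\) be probability measures with finite eighth moments, means \(m_0,m_1\) and covariances \(\Sigma_0,\Sigma_1\). As \(\tau_0=\tau_1\to\infty\), the right side of \eqref{eq:bound} converges to
\[
 \|m_0-m_1\|^2+\tr\Sigma_0+\tr\Sigma_1-2\tr\bigl(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}\bigr)^{1/2}.
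\]
\end{corollary}

\begin{proof}
Write \(k=\E\cos(\omega\cdot(x-y))\) with \(\omega\sim\cN(0,2I/\tau)\). Taylor's formula with integral remainder and the moment assumption give \(k=1-\|x-y\|^2/\tau+O(\tau^{-2})\) in trace norm. Split each \(L^2\) space into constants and functions of mean zero. The diagonal blocks of \(1-\|x-y\|^2/\tau\) are \(1-c/\tau\) and \(2H/\tau\), where
\[
 c=\|m_0-m_1\|^2+\tr\Sigma_0+\tr\Sigma_1,\qquad H(x,y)=(x-m_0)\cdot(y-m_1).
\]
The off-diagonal blocks are \(O(\tau^{-1})\), and \(\|H\|_{\alpha,\beta}=\tr(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2})^{1/2}\).

The trace norm is at least the sum of the trace norms of the diagonal blocks. In the other direction, removing the block \(2H/\tau\) leaves, up to \(O(\tau^{-2})\), a rank-one operator of norm \(1-c/\tau+O(\tau^{-2})\). Hence \(\tau(1-\sN)=c-2\|H\|_{\alpha,\beta}+O(\tau^{-1})\).
\end{proof}

At small penalties, the contrast between (iii) and (iv) extends to inputs far from Gaussian.

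\begin{corollary}\label{cor:mixtures}
Let \(\alpha=\nu_0*\cN(0,\Sigma_0)\) and \(\beta=\nu_1*\cN(0,\Sigma_1)\), where \(\nu_0,\nu_1\) are non-zero finite measures with compact support and \(\Sigma_0,\Sigma_1\in\Spp^d\). Let \(\tau_i=\lambda\bar\tau_i\), with \(\bar\tau_0,\bar\tau_1>0\) fixed.
\begin{enumerate}
\item[(a)] If \(\bar\tau_0\ne\bar\tau_1\), the pair is exact for all sufficiently small \(\lambda>0\).
\item[(b)] If \(\bar\tau_0=\bar\tau_1\), and \(\nu_0\) is a point mass while \(\nu_1\) is not, the pair is exact for no \(\lambda>0\).
\end{enumerate}
\end{corollary}

\begin{proof}
The inputs have the form \eqref{eq:perturbed} with \(m_i=0\) and
\[
 V_i(x)=-\log\int\exp\bigl(x^T\Sigma_i^{-1}\omega-\tfrac12\omega^T\Sigma_i^{-1}\omega\bigr)\dd\nu_i(\omega).
\]
The derivatives of \(-V_i\) of positive order are cumulants of a uniformly bounded random vector, so they are bounded. Since \(p\) does not depend on \(\lambda\), condition \eqref{eq:small} holds with \(\Lambda=1\) for small \(\lambda\). In (b), \(\alpha\) is Gaussian and \(\beta\) is not, so part (iii) applies.
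\end{proof}

The smallness assumption in part (iv) cannot be removed.

\begin{proposition}
For all \(\tau_0,\tau_1>0\) there are a Gaussian measure \(\beta\) and \(V_0\in C_c^\infty(\R^d)\) such that \((e^{-V_0}\beta,\beta)\) is not exact.
\end{proposition}

\begin{proof}
Let \(\mathfrak d(r,r')=|r|^p/p+|r'|^p/q-rJ(r')\) be the Bregman divergence of \(|r|^p/p\). It is continuous, homogeneous and positive for \(r\ne r'\), and \(\mathfrak d(r,r')/\mathfrak d(r',r)\to1\) as \(r/r'\to1\). Hence \(\mathfrak d(r,r')\le C\mathfrak d(r',r)\) with \(C=C(p)\). This is a linear inequality for the generators, so it extends to \(\cK_p\). For \(H\in\cK_p\) with unit diagonal it reads
\begin{equation}\label{eq:quasisym}
 1-H(z,z')\le C\bigl(1-H(z',z)\bigr).
\end{equation}

Let \(U_0(s)=\max\{\|s\|^2/2,\,1+\|s\|^2/4\}\). At \(s=(2+\epsilon)e_1\) and \(s'=(2-\epsilon^2)e_1\), direct expansion gives \(D_{U_0}(s,s')=\epsilon+O(\epsilon^2)\) and \(D_{U_0}(s',s)=O(\epsilon^2)\). Thus \(e^{-D_{U_0}}\) violates \eqref{eq:quasisym} for a small \(\epsilon>0\). Convolve \(U_0\) with a sufficiently narrow radial mollifier and subtract a constant. The result is \(U=\frac12\|\cdot\|^2+w\) with \(w\in C_c^\infty\) and \(\nabla^2U\succeq I/2\), and \(e^{-D_U}\) still violates \eqref{eq:quasisym} on a non-empty open set of pairs.

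By scaling, take \(\tau=2\). Let both reference Gaussians be \(\cN(0,I)\), so that \(L_*=B=I\). Set \(V_1=0\), and define \(V_0\) by \eqref{eq:MA}. Then \(V_0\in C_c^\infty\). By Lemma~\ref{lem:certificate} and Proposition~\ref{prop:criterion}, exactness would put \(e^{-D_U}\) in \(\cK_p\) over a dense subset of \(\R^d\). This contradicts the violation of \eqref{eq:quasisym}.
\end{proof}

\begin{remark}
There are nevertheless exact pairs that involve no smallness. With \(f_j(r)=r^je^{-|r|^p/p}\),
\[
 e^{-\mathfrak d(r,r')}=\sum_{j\ge0}\frac1{j!}f_j(r)J(f_j(r'))\in\cK_p(\R).
\]
Suppose a minimizer has the form \eqref{eq:graph}, where \(u\) is a convex quadratic plus a finite sum of terms \(|v\cdot x+c|^p\). By \eqref{eq:G-u} and closure under products, the pair is exact. At \(p=2\) this family collapses to the quadratics of part (iii).
\end{remark}

Part (ii) can also be read as a statement about operators. The two independent penalties of \cite{yz} are what allow every exponent \(p\) to occur.

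\begin{corollary}\label{cor:operator}
Let \(1<p<\infty\), \(1/p+1/q=1\), and
\[
 K(x,y)=\exp\bigl(-\tfrac12x^TEx-\tfrac12y^TFy+x^TRy\bigr),\qquad E,F\in\Spp^d,\quad R\in\R^{d\times d}.
\]
Suppose the singular values \(\rho_1,\dots,\rho_d\) of \(E^{-1/2}RF^{-1/2}\) lie in \((0,1)\). Then the nuclear norm of \(K\) on \(L^p(\R^d)\) equals
\begin{equation}\label{eq:operator}
 \frac{(2\pi)^{d/2}}{(\det E)^{1/(2p)}(\det F)^{1/(2q)}}
 \prod_{j=1}^d\frac{\ell_j^{1/q}}{\sqrt{1-2\rho_j\ell_j+\ell_j^2}},
\end{equation}
where \(\ell_j\) is the positive root of \(q\ell^2-(q-p)\rho_j\ell=p\).
\end{corollary}

\begin{proof}
An invertible linear substitution \((x,y)\mapsto(Sx,S'y)\) multiplies both the nuclear norm and \eqref{eq:operator} by \(|\det S|^{-1/p}|\det S'|^{-1/q}\). We may therefore assume \(R=I\) and \(E=F=\diag(1/\rho_j)\). Take \(\tau_0=2/p\), \(\tau_1=2/q\), and the Gaussian densities
\[
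 \alpha(x)=e^{-px^T(E-I)x/2},\qquad\beta(y)=e^{-qy^T(E-I)y/2}.
\]
Then \(K(x,y)=\alpha(x)^{1/p}k(x,y)\beta(y)^{1/q}\), so the nuclear norm of \(K\) is \(\sN(\alpha,\beta)=\sM(\alpha,\beta)\). Here \(C_0=pE\) and \(C_1=qE\), and \eqref{eq:riccati} gives \(L_*=\diag(\ell_j)\). The optimal map is \(x\mapsto L_*x\), so the marginal densities satisfy \(\gamma_0(x)=\gamma_1(L_*x)\det L_*\). By Lemma~\ref{lem:foc},
\[
 K(x,L_*x)=\gamma_0(x)^{1/p}\gamma_1(L_*x)^{1/q}=(\det L_*)^{-1/q}\gamma_0(x).
\]
Thus \(\sM=(\det L_*)^{1/q}\int K(x,L_*x)\dd x\), which equals \eqref{eq:operator}.
\end{proof}

Table~\ref{tab:checks} compares \eqref{eq:operator} with three cases in which the nuclear norm can be computed without transport. In each row the last two columns agree.

\begin{table}[H]
\centering
\small
\caption{Checks of \eqref{eq:operator} for \(d=1\), \(E=F=1\) and \(R=\rho\).}
\label{tab:checks}
\begin{tabular}{llll}
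\toprule
Regime & Root \(\ell\) & Value of \eqref{eq:operator} & Direct expression\\
\midrule
\(p=2\) (positive operator) & \(1\) & \(\sqrt{\pi/(1-\rho)}\) & \(\int K(x,x)\dd x\)\\[3pt]
\(\rho\to0\) (rank one) & \(\sqrt{p/q}\) & \((2\pi/p)^{1/(2p)}(2\pi/q)^{1/(2q)}\) & \(\|e^{-x^2/2}\|_p\|e^{-y^2/2}\|_q\)\\[3pt]
\(p\to1\) & \(\rho\) & \(\sqrt{2\pi/(1-\rho^2)}\) & \(\int\sup_yK(x,y)\dd x\)\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The Gaussian transported mass is a nuclear norm, and the ratio of the two KL penalties selects the Lebesgue exponent. For general inputs the same norm gives a lower bound on the transport value, which is attained exactly when the slack kernel belongs to the cone \(\cK_p\). With equal penalties this cone contains only symmetric kernels, and symmetry forces an affine map. With unequal penalties it contains the kernels \(e^{-D_U}\) for all \(U\) smoothly close to a positive definite quadratic, so equality persists on an open set of inputs.

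The constants \(n\) and \(\varepsilon\) in Theorem~\ref{thm:main} depend on the dimension and have not been optimized. The least smoothness under which part (iv) holds remains open, as does the behavior of the largest admissible \(\varepsilon\) as the ratio of the penalties tends to one.

\end{document}
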